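# An Integral Test for Individual Rates in Vector Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-means codebook learned from $n$ samples has minimax excess distortion of order $n^{-1/2}$, but the hard source changes with $n$. For a fixed source, rates close to $1/n$ are known under regularity conditions. The work of Antos, Györfi and György [3] left open the *individual* rate for general bounded sources. We settle this problem with an integral test. A nonincreasing sequence $a_n$ is a lower bound on the expected excess distortion of empirical $k$-means, for one fixed source and all large $n$, if and only if $\sum_n a_n/\sqrt n<\infty$. This holds for every $k\ge2$ and in every dimension, finite or infinite. The upper bound comes from a general inequality for empirical risk minimization, which also strengthens the classical bound for VC classes. We further show that no design rule satisfies a stronger weighted summability guarantee. In infinite dimension, one fixed source can force any given rule to incur cumulative excess distortion $\sqrt N/(\log N)^\beta$ at all large horizons $N$ exactly when $\beta>1$.

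## 1 Introduction

Vector quantization, or $k$-means clustering, summarizes a distribution by $k$ points. Given $n$ independent samples from a source $P$ on the unit ball of a Hilbert space $\mathcal H$, the learner tries to solve

$$\min_{c\in\mathcal H^k}\Big\{D_P(c):=\mathbb E_{X\sim P}\min_{j\le k}\|X-c_j\|^2\Big\}.\tag{VQ}$$

Let $e_n(P)$ be the expected excess distortion of the learned codebook. We call $n\mapsto e_n(P)$ the *learning curve*. Its worst case over $P$ has order $n^{-1/2}$, and empirical risk minimization (ERM) attains this order [2, 5, 22]. However, the sources in the lower bound are tuned to $n$, so that bound does not describe the decay of any single curve.

Antos, Györfi and György [3] studied this decay under the name of *individual rates*. They proved a rate of $O(1/n)$ for finitely supported sources, which include those used in the minimax lower bound. They also proved $O(\log n/n)$ under a regularity condition. The general case remained open. Does every bounded source have a rate close to $1/n$, can one source force the rate $n^{-1/2}$, or does the answer lie in between?

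We find the exact boundary. The analysis rests on the observation that a codebook with a given suboptimality gap contributes substantially to the curve over only a limited range of sample sizes. A fixed source must therefore divide a finite amount of difficulty among infinitely many scales. We show that this is the only constraint on how slow ERM can be.

### 1.1 Main results

Let $k\ge2$ and $d:=\dim\mathcal H$. Our contributions are the following.

(i) In Section 3.1, we prove that for $d<\infty$ and every source, ERM satisfies
$$\sum_{n\ge1}\frac{e_n(P)}{\sqrt n}\lesssim\sqrt{kd}.$$
The result applies to all bounded loss classes with polynomial covering numbers. For classification with VC dimension $V$, the right-hand side is $\sqrt V$.

(ii) In Section 3.2, we prove the converse. Every nonincreasing sequence with $\sum_n a_n/\sqrt n<\infty$ lies below the ERM curve of some source at all large $n$. Thus a curve can stay above $n^{-1/2}(\log n)^{-1}(\log\log n)^{-2}$, but none can stay above $n^{-1/2}(\log n)^{-1}(\log\log n)^{-1}$.

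(iii) In Section 4, we consider arbitrary randomized design rules. Some rule makes $\sum_n w_ne_n(P)$ finite for every source if and only if $\sum_{n\le N}w_n=O(\sqrt N)$. Moreover, every rule has a fixed source with
$$\sum_{n\le N}e_n(P)\ge\frac{\sqrt N}{(\log N)^\beta}\qquad\text{for all large }N,$$
provided that $\beta>\beta_d$. Here $\beta_d\le5/2$, and $\beta_d\to1$ as $d\to\infty$.

(iv) In Section 5, we show that the series in (i) also converges when $d=\infty$. In that case the threshold $\beta=1$ in (iii) is exact.

### 1.2 Related work

The minimax lower bound is due to Bartlett, Linder and Lugosi [5], with an extension to $k=2$ by Antos [2]. ERM attains $O(\sqrt{kd/n})$ [22] and the dimension-free rate $O(k/\sqrt n)$ [6]. Cao [9] recently determined the minimax dependence on $k$ and $d$.

For fixed sources, Pollard's central limit theorem [25] leads to excess distortion of order $1/n$ in probability when the distortion has a positive definite Hessian [13]. Bounds in expectation were obtained in [3] and, under a margin condition in Hilbert space, by Levrard [20]. Serinko and Babu [26] showed that a singular Hessian can slow the convergence of the centers. Our results assume only boundedness.

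Lower bounds for a fixed distribution were developed for classification by Antos and Lugosi [4] and in the theory of universal learning [8]. Koltchinskii [19] proved $o(n^{-1/2})$ bounds in probability for Donsker classes under a condition on the near-minimizers. Hanneke and Xu [17] and Hanneke and Moran [16] identified $o(n^{-1/2})$ as a universal rate in agnostic classification, with lower bounds that hold infinitely often. An $o(n^{-1/2})$ bound still allows a curve such as $n^{-1/2}/\log n$. Theorem 3.1 rules this out for ERM over every VC class.

We use several existing ideas. Suprema with a penalty appear in Chatterjee's analysis of least squares [11] and in offset complexities [21]. Integrating an estimation error over a signal strength underlies the I-MMSE identity [15] and recent integral formulas for Gaussian width [24, 27]. Our Gaussian comparison is the Lindeberg argument for smoothed maxima [10, 12]. The adversary of Section 4 penalizes whichever region the learner prefers, as in lower bounds for equivalence queries [1].

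## 2 Preliminaries

**Notation.** We write $[N]:=\{1,\dots,N\}$ and $Pf:=\int f\,dP$. The empirical measure of $n$ independent samples from $P$ is $P_n$. The symbol $\lesssim$ hides a universal constant.

### 2.1 Vector quantization

**Assumption 1 (Bounded sources).** We have $k\ge2$, and $\mathcal H$ is a real separable Hilbert space of dimension $1\le d\le\infty$. A *source* is a Borel probability measure on its closed unit ball $B$.

A codebook $c\in\mathcal H^k$ has loss $\ell_c(x):=\min_j\|x-c_j\|^2$ and *gap*
$$\Delta_P(c):=D_P(c)-D_P^*,\qquad D_P^*:=\inf_c D_P(c).$$
A *design rule* is a sequence of measurable, possibly randomized, maps from $n$ samples to a codebook $\hat c_n$. Its learning curve and the monotone envelope of that curve are
$$e_n(P):=\mathbb E\,\Delta_P(\hat c_n),\qquad \bar e_n(P):=\sup_{m\ge n}e_m(P).$$
*ERM* means any rule that minimizes $D_{P_n}$ over $B^k$, with arbitrary tie-breaking. Such a codebook also minimizes $D_{P_n}$ over $\mathcal H^k$.

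### 2.2 Complexity measures

Our upper bound applies to a general class $\mathcal F$ of measurable losses with values in $[0,1]$. In this setting, $\Delta(f):=Pf-\inf_{g\in\mathcal F}Pg$. ERM is a measurable minimizer $\hat f_n$ of $P_nf$, assumed to exist, and $e_n:=\mathbb E\Delta(\hat f_n)$. We assume that every member of $\mathcal F$ is a pointwise limit of a sequence from a fixed countable subclass, and take all suprema over that subclass.

We say that $\mathcal F$ has *dimension at most* $v\ge1$ if its $L_2(Q)$ covering number at radius $\varepsilon$ is at most $(e/\varepsilon)^v$, for all probability measures $Q$ and all $0<\varepsilon\le1$.

Let $G_n:=\sqrt n(P-P_n)$, and let $G$ be the centered Gaussian process with covariance $\operatorname{Cov}_P(f,g)$. For $\lambda\ge0$, define the *penalized widths*
$$\Phi_n(\lambda):=\mathbb E\sup_{f}\{G_nf-\lambda\Delta(f)\},\qquad \Phi(\lambda):=\mathbb E\sup_f\{Gf-\lambda\Delta(f)\}.$$
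Both are nonincreasing. They are nonnegative because the processes are centered and $\inf_f\Delta(f)=0$. Dudley's entropy bound [7, Chapter 13] gives $\Phi(0)\lesssim\sqrt v$.

## 3 Empirical risk minimization

We first bound the weighted area under the ERM curve and then prove the converse. Proofs are in Appendices A–D.

### 3.1 The area bound

Up to a polynomially small error, the normalized curve $\sqrt n\,e_n$ is controlled on both sides by decrements of the single function $\Phi$.

**Proposition 3.1 (Gaussian description of the curve).** *If $\mathcal F$ has dimension at most $v$ and $n\ge v$, then ERM satisfies*
$$\Phi(\sqrt n)-\Phi(2\sqrt n)-\eta_n\;\le\;\sqrt n\,e_n\;\le\;2\big[\Phi(\sqrt n/2)-\Phi(\sqrt n)\big]+\eta_n,$$
*where $\eta_n=C\sqrt v\,(v/n)^{1/8}$ and $C$ is universal.*

Along a geometric sequence of sample sizes, the decrements telescope and the errors are summable.

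**Theorem 3.1 (Area bound).** *If $\mathcal F$ has dimension at most $v$, then for every $P$, ERM satisfies*
$$\sum_{n\ge1}\frac{\bar e_n}{\sqrt n}\lesssim\sqrt v.$$

**Corollary 3.1 (Quantization and classification).** *For $k$-means in dimension $d<\infty$, ERM satisfies $\sum_n\bar e_n(P)/\sqrt n\lesssim\sqrt{kd}$. For the zero-one loss of a class with VC dimension $V\ge1$, it satisfies $\sum_n\bar e_n/\sqrt n\lesssim\sqrt V$.*

**Remark 3.1 (Finite classes).** For finite $\mathcal F$, Hoeffding's inequality gives $e_n\le\sum_f\Delta(f)e^{-n\Delta(f)^2/2}$. Each term contributes $O(1)$ to the area, whatever its gap, for a total of $O(|\mathcal F|)$. Theorem 3.1 reduces this to $O(\sqrt{\log|\mathcal F|})$. It also covers infinite classes, in which the gaps can accumulate at zero.

### 3.2 The integral test

**Theorem 3.2 (Integral test).** *Under Assumption 1, let $(a_n)$ be positive and nonincreasing.*

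*(a) If $\sum_n a_n/\sqrt n<\infty$, there is a source $P$, supported on a line, for which every ERM rule has $e_n(P)\ge a_n$ for all large $n$.*

*(b) If $\sum_n a_n/\sqrt n=\infty$, then $\liminf_n\bar e_n(P)/a_n=0$ for every source and every ERM rule.*

To prove (a), we show that the distortion of a two-point quantizer, as a function of its midpoint, can be prescribed almost freely. We give it an extremely flat minimum. Sampling noise tilts this function by a slope of order $n^{-1/2}$, which moves the empirical minimizer. The distances assigned to the successive scales must fit inside a bounded interval, and this is precisely the summability condition.

### 3.3 Individual vs. minimax rates

Set $b_j:=2^j\max\{e_n:4^j\le n<4^{j+1}\}$. The classical guarantee $e_n\lesssim\sqrt{v/n}$ and Theorem 3.1 can be written as
$$\underbrace{\sup_j b_j\lesssim\sqrt v}_{\text{classical bound}}\qquad\text{vs.}\qquad\underbrace{\sum_j b_j\lesssim\sqrt v}_{\text{area bound}}.$$
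Replacing the supremum by a sum costs only a universal constant. In particular, a fixed distribution can reach $\varepsilon\sqrt{v/n}$ in at most $O(1/\varepsilon)$ of these blocks.

## 4 Arbitrary design rules

We now allow any rule. Define
$$\beta_1:=\frac52,\qquad \beta_d:=1+\frac{3}{2(d-1)}\quad(2\le d<\infty),\qquad\beta_\infty:=1.$$
The following theorem produces one source that is hard at all large scales in a prescribed sequence. It is proved, together with its corollary, in Appendix E.

**Theorem 4.1 (Simultaneous lower bound).** *Under Assumption 1, let $\beta>\beta_d$. Let $N_1,N_2,\dots$ be positive integers with $N_{j+1}\ge2N_j$, and let $\pi_j$ be any probability distribution on $[N_j]$. For every design rule, there is a source $P$ such that*
$$\sum_{n\le N_j}\pi_j(n)\,e_n(P)\ge\frac{1}{j^\beta\sqrt{N_j}}\qquad\text{for all large }j.$$

We start with a source that has a continuum of optimal codebooks. At scale $j$, we select a small region that the rule is likely to output. We make that region suboptimal through a perturbation that $N_j$ samples cannot reliably detect. The regions have small total measure, so some optimal codebook survives all the perturbations.

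**Corollary 4.1 (Optimal individual guarantees).** *Under Assumption 1, the following hold.*

*(a) ERM has $e_n(P)=o(n^{-1/2})$ for every source. For every sequence $a_n=o(n^{-1/2})$ and every rule, some source has $e_n(P)\ge a_n$ infinitely often.*

*(b) Given weights $w_n\ge0$, some rule has $\sum_nw_ne_n(P)<\infty$ for every source if and only if $\sum_{n\le N}w_n=O(\sqrt N)$. In that case, ERM is such a rule.*

*(c) If $\beta>\beta_d$, every rule has a source with $\sum_{n\le N}e_n(P)\ge\sqrt N/(\log N)^\beta$ for all large $N$. If $\beta\le1$, ERM has no such source.*

**Remark 4.1 (The need for averaging).** Theorem 3.2(a) cannot hold for every rule when $d<\infty$. During the block $2^j\le n<2^{j+1}$, a rule can run through a net of $B^k$ of radius $\varepsilon=3\cdot2^{-j/(kd)}$, restricting ERM to one ball for each $n$. One of these balls contains an optimal codebook. For the corresponding $n$, Dudley's bound gives $e_n\lesssim\varepsilon\sqrt{kd/n}$, which is polynomially smaller than $n^{-1/2}$.

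## 5 Extending to infinite dimension

When $d=\infty$, as in kernel $k$-means, the loss class does not have polynomial covering numbers. However, the centers of a nearly optimal codebook are close to conditional means of the source. These means are in turn close to the leading eigenspaces of its second moment operator. Appendix F uses this to repeat the Gaussian comparison.

**Theorem 5.1 (Area bound in Hilbert space).** *If $d=\infty$, then ERM satisfies $\sum_n\bar e_n(P)/\sqrt n<\infty$ for every source.*

This supplies the upper bounds in Theorem 3.2 and Corollary 4.1 for $d=\infty$. Since $\beta_\infty=1$, the two halves of Corollary 4.1(c) then match.

## 6 Discussion

Boundedness alone permits individual rates close to $n^{-1/2}$, and the series $\sum_na_n/\sqrt n$ determines exactly how close they can stay for ERM. Among all rules, ERM is optimal in the senses of Corollary 4.1(a) and (b).

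Two quantitative questions remain. In a fixed finite dimension, we only locate the critical exponent for arbitrary rules in Corollary 4.1(c) within $[1,\beta_d]$. Also, our bound on the series in Theorem 5.1 depends on the source, and we have not proved a bound depending only on $k$.

## A Gaussian comparison

**Lemma A.1 (Maxima with offsets).** *Let $f_1,\dots,f_N$ take values in $[0,1]$, let $b\in\mathbb R^N$, and let $0<\tau\le\sqrt n$. Then*
$$\Big|\mathbb E\max_i(G_nf_i+b_i)-\mathbb E\max_i(Gf_i+b_i)\Big|\lesssim\frac{\log N}{\tau}+\frac{\tau^2}{\sqrt n}.$$

*Proof.* The function $F(y):=\tau^{-1}\log\sum_ie^{\tau(y_i+b_i)}$ is within $\tau^{-1}\log N$ of $\max_i(y_i+b_i)$. Let $p(y)$ be the probability vector with $p_i(y)\propto e^{\tau(y_i+b_i)}$. The third derivative of $F$ in direction $z$ is $\tau^2$ times the third central moment of $z$ under $p(y)$. Its absolute value is therefore at most $8\tau^2\sum_ip_i(y)|z_i|^3$.

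Write $(G_nf_i)_i=n^{-1/2}\sum_sY_s$, where the $Y_s\in[-1,1]^N$ are independent and centered. Replace them one at a time by independent centered Gaussian vectors $Z_s$ with the same covariance. At step $s$, let $W$ be the normalized sum of the other terms. In the Taylor expansion about $W$, the terms of order at most two have equal expectations. The expected remainder for $z\in\{Y_s,Z_s\}$ is at most a constant times
$$\tau^2n^{-3/2}\sup_{0\le t\le1}\mathbb E\sum_ip_i(W+tz/\sqrt n)|z_i|^3.$$

For $z=Y_s$, the last expectation is at most one. For $z=Z_s$, put $\bar z:=\sum_ip_i(W)z_i$. Jensen's inequality, applied to the normalizing sum, gives
$$p_i(W+tz/\sqrt n)\le p_i(W)\exp\big(\tau t(z_i-\bar z)/\sqrt n\big).$$
Given $W$, the variables $z_i$ and $z_i-\bar z$ are centered Gaussians with variances at most $1$ and $4$. Since $\tau\le\sqrt n$, Cauchy–Schwarz bounds the expectation by a universal constant. Summing over the $n$ steps proves the lemma. ∎

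**Lemma A.2 (Comparison of widths).** *If $\mathcal F$ has dimension at most $v\le n$, then $|\Phi_n(\lambda)-\Phi(\lambda)|\lesssim\sqrt v\,(v/n)^{1/8}$ for all $\lambda\ge0$.*

*Proof.* We use the following maximal inequality [12, Corollary 5.1]. Suppose a countable class $\mathcal G$ of $[-1,1]$-valued functions has uniform $L_2$ covering numbers at most $(A/u)^w$ at each radius $u\le1$, where $A\ge e$ and $w\ge1$. If $\sup_gPg^2\le\varepsilon^2\le1$, then
$$\mathbb E\sup_{g\in\mathcal G}|G_ng|\lesssim\varepsilon\sqrt{w\log(A/\varepsilon)}+\frac{w\log(A/\varepsilon)}{\sqrt n}.$$

Take $\varepsilon:=\sqrt{v/n}$ and $L:=\log(e/\varepsilon)$. Choose an $\varepsilon$-net $f_1,\dots,f_N$ of $\mathcal F$ in $L_2(P)$ with $\log N\lesssim vL$. Assign each $f$ to a net point $f^\circ$ within distance $\varepsilon$, and discard unused net points. The class of differences $f-f^\circ$ satisfies the covering condition with $A=4e$ and $w=2v$. Hence
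$$\mathbb E\sup_f|G_n(f-f^\circ)|\lesssim\sqrt v\,\varepsilon L.$$
Dudley's bound gives the same estimate for $G$.

Put $b_i:=\sup\{-\lambda\Delta(f):f^\circ=f_i\}$. Up to an error of order $\sqrt v\,\varepsilon L$, the quantities $\Phi_n(\lambda)$ and $\Phi(\lambda)$ equal the two expectations in Lemma A.1. The penalty has not been approximated, so this error is independent of $\lambda$.

Apply that lemma with $\tau:=(v\sqrt n)^{1/3}\le\sqrt n$. The total error is at most a constant times
$$\sqrt v\,L\big[(v/n)^{1/2}+(v/n)^{1/6}\big]\lesssim\sqrt v\,(v/n)^{1/8}.\qquad∎$$

## B Proofs of Section 3.1

*Proof of Proposition 3.1.* We have
$$G_nf-\sqrt n\,\Delta(f)=\sqrt n\Big(\inf_gPg-P_nf\Big),$$
so $\hat f_n$ maximizes this expression. Evaluating the supremum in $\Phi_n(\lambda)$ at $\hat f_n$ gives
$$\Phi_n(\lambda)\ge\Phi_n(\sqrt n)+(\sqrt n-\lambda)e_n.\tag{B.1}$$
Take $\lambda=\sqrt n/2$ and $\lambda=2\sqrt n$, and apply Lemma A.2. ∎

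*Proof of Theorem 3.1.* Let $b_j$, $j\ge0$, be as in Section 3.3. Since $b_j\le2^j$, the indices with $4^j<v$ contribute at most $2\sqrt v$ to $\sum_jb_j$. For the other indices, Proposition 3.1 and the monotonicity of $\Phi$ give
$$b_j\le2\big[\Phi(2^{j-1})-\Phi(2^{j+1})\big]+\eta_{4^j}.\tag{B.2}$$
The first terms sum to at most $4\Phi(0)\lesssim\sqrt v$. The second terms form a geometric series with sum $\lesssim\sqrt v$. Finally,
$$\sum_n\frac{\bar e_n}{\sqrt n}\le\sum_{i\ge0}3\cdot2^i\sum_{j\ge i}2^{-j}b_j\le6\sum_{j\ge0}b_j.\tag{B.3}$$
∎

*Proof of Corollary 3.1.* On $B$, the functions $\ell_c/4$ with $c\in B^k$ take values in $[0,1]$ and satisfy $|\ell_c-\ell_{c'}|/4\le\max_j\|c_j-c_j'\|$. Their covering numbers are at most $(3/\varepsilon)^{kd}$, so we may take $v=2kd$. For a VC class, Haussler's bound [18] gives $L_2$ covering numbers at most $e(V+1)(2e/\varepsilon^2)^V$, so we may take $v\lesssim V$. ∎

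## C Sources with prescribed gaps

We construct distributions for $k=2$ in a ball of radius $3$. Lemma C.2 converts them into sources for any $k\ge2$.

### C.1 Two points on a line

Write a codebook on $\mathbb R$ as $\{t-s,t+s\}$ with $s\ge0$. Its loss is $(|x-t|-s)^2$. For a compactly supported distribution $Q$ with mean $\mu_Q$, define
$$A_Q(t):=\int|x-t|\,dQ(x),\qquad\Gamma_Q(t):=A_Q(t)^2-t^2+2t\mu_Q-1.$$
Expanding the square gives
$$D_Q(t,s)=\int x^2\,dQ-1-\Gamma_Q(t)+(s-A_Q(t))^2.$$
Thus the midpoint of an optimal codebook maximizes $\Gamma_Q$, and
$$\Delta_Q(t,s)\ge\max\Gamma_Q-\Gamma_Q(t).\tag{C.1}$$

**Lemma C.1 (Realization).** *There is a universal $\kappa_0>0$ with the following property. Suppose $V:[-1,1]\to\mathbb R$ has a $\kappa_0$-Lipschitz derivative and $V=V'=0$ at $\pm1$. Then there is a mean-zero distribution $P_V$ on $[-3,3]$ with $\Gamma_{P_V}=V$ on $[-1,1]$ and $\Gamma_{P_V}\le0$ elsewhere. On $(-1,1)$, it has a density that is at least $1/8$.*

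*Proof.* Set
$$A(t):=\begin{cases}\sqrt{1+t^2+V(t)},&|t|\le1,\\ \max\{(1+|t|)/\sqrt2,\ |t|\},&|t|\ge1.\end{cases}$$
The values and first derivatives match at $\pm1$. Almost everywhere on $(-1,1)$,
$$A''(t)=(1+t^2)^{-3/2}+O(\kappa_0)\ge1/4$$
for small $\kappa_0$. Hence $A$ is convex, and it equals $|t|$ for $|t|\ge1+\sqrt2$. The distributional derivative $P_V:=A''/2$ is therefore a probability measure on $[-3,3]$.

The function $A_{P_V}-A$ has zero second derivative, so it is affine. It equals $-\mu_{P_V}$ for large positive $t$ and $\mu_{P_V}$ for large negative $t$. Thus $\mu_{P_V}=0$ and $A_{P_V}=A$. Consequently, $\Gamma_{P_V}=V$ on $[-1,1]$, and $\Gamma_{P_V}(t)=-\min\{(|t|-1)^2/2,1\}$ elsewhere. ∎

We fix a smooth, even function $V_0\ge0$ that is supported in $[-1,1]$ and nonincreasing in $|t|$. We require that it attain its maximum $\bar V>0$ exactly on $[-1/2,1/2]$, and that $\|V_0''\|_\infty\le\kappa_0/2$.

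### C.2 More code points

Let $E\subseteq\mathcal H$ be a nonzero finite-dimensional subspace, and let $P$ be supported in its ball of radius $3$. Put
$$w:=\frac1{k-1},\qquad\eta:=\frac1k,\qquad\sigma:=\frac{\eta\sqrt w}{40}.$$
Fix a unit vector $u$ and let $z_i:=i\eta u$ for $0\le i\le k-2$. Define the source
$$P^{[k]}:=w\operatorname{Law}(\sigma X)+w\sum_{i=1}^{k-2}\delta_{z_i},\qquad X\sim P.$$

**Lemma C.2 (Reduction to two points).** *There is a measurable map $c\mapsto c'$ from $\mathcal H^k$ to $E^2$, independent of $P$, such that*
$$\Delta_{P^{[k]}}(c)\ge w\sigma^2\min\{1,\Delta_P(c')\}.$$
*Suppose also that each of the $k-1$ components has frequency at least $w/2$ in a sample from $P^{[k]}$. If $c$ is empirically optimal for this sample, then $c'$ is empirically optimal for the observations from the first component, divided by $\sigma$.*

*Proof.* Placing a center at each of $z_1,\dots,z_{k-2}$ shows that $D^*_{P^{[k]}}\le w\sigma^2D_P^*\le9w\sigma^2$.

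Call $c$ *regular* if each of $z_0,\dots,z_{k-2}$ has a center within distance $\eta/4$. Since $3\sigma\le\eta/8$, an irregular codebook has distortion at least $w\eta^2/64\ge10w\sigma^2$. The inequality then holds for any $c'$.

If $c$ is regular, remove one center within $\eta/4$ of each of $z_1,\dots,z_{k-2}$. The removed centers are at distance at least $5\eta/8$ from every point of the first component. One of the two remaining centers is within $3\eta/8$ of every such point. Thus these two centers serve the first component. Let $c'$ be their projections onto $E$, divided by $\sigma$. Then $D_{P^{[k]}}(c)\ge w\sigma^2D_P(c')$, which proves the inequality.

For the last claim, let $\hat w$ be the frequency of the first component and $\hat P$ its rescaled empirical law. The optimal empirical distortion is at most $\hat w\sigma^2D^*_{\hat P}\le9\sigma^2$. An irregular codebook has empirical distortion at least $w\eta^2/128>9\sigma^2$. Hence $c$ is regular, and $\hat w\sigma^2D_{\hat P}(c')\le\hat w\sigma^2D_{\hat P}^*$. ∎

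## D Proof of Theorem 3.2

Part (b) follows from Corollary 3.1 and Theorem 5.1, since a positive lower limit would force $\sum_na_n/\sqrt n$ to converge. We prove (a).

**The source.** By monotonicity, $\sum_{j\ge1}2^ja_{4^{j-1}}<\infty$. Choose a summable sequence $\rho_j\ge2^{-j/2}$ with
$$\frac{\rho_j}{2^ja_{4^{j-1}}}\to\infty,\tag{D.1}$$
and put $t_j:=\sum_{i\ge j}\rho_i$.

For a large integer $J$ with $t_J\le1/2$, define a convex increasing function $\omega$ on $[0,1]$ as follows. Let $\omega(0)=\omega'(0)=0$, and let $\omega'(t_j)=2^{-j}$ for $j\ge J$. Interpolate $\omega'$ linearly between these points, and keep it constant on $[t_J,1]$. Its Lipschitz constant is at most $2^{-J/2}$.

For large $J$, we have $\omega\le\bar V/2$, and the function
$$V(t):=V_0(t)\big(1-\omega(|t|)/\bar V\big)$$
satisfies the conditions of Lemma C.1. Let $P:=P_V$. The function $V$ is nonnegative, nonincreasing in $|t|$, and equal to $\bar V-\omega(|t|)$ on $[-1/2,1/2]$. By (C.1),
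$$\Delta_P(t,s)\ge\omega(\min\{|t|,1/2\})\qquad\text{for all }t,s.\tag{D.2}$$

**The empirical tilt.** Write $A:=A_P$ and $A_n:=A_{P_n}$. Their right derivatives are $2F-1$ and $2F_n-1$, where $F$ and $F_n$ are the distribution functions. The locally Lipschitz function $\xi_n:=\Gamma_{P_n}-\Gamma_P$ has right derivative
$$\xi_n'=2A'(A_n-A)+4A_n(F_n-F)+2\mu_{P_n}.$$
By Donsker's theorem and Slutsky's lemma, $\sqrt n\,\xi_n'$ converges weakly in the uniform norm on $[-1/2,1/2]$ to the Gaussian process $\zeta(t):=G\psi_t$, where
$$\psi_t(x):=2A'(t)|x-t|+4A(t)\mathbf 1\{x\le t\}+2x.$$
This process has continuous paths, because $P$ has no atoms in $(-1,1)$.

Since $A'(0)=0$, the function $\psi_0$ equals $2x$ on $(0,1)$, so $\zeta(0)$ has positive variance. Continuity therefore gives a $\delta\in(0,1/2]$ with
$$p:=\mathbb P\Big(\inf_{|t|\le\delta}\zeta(t)>1\Big)>0.$$
By the portmanteau theorem, the event $\mathcal E_n:=\{\inf_{|t|\le\delta}\xi_n'(t)>n^{-1/2}\}$ has probability at least $p/2$ for all large $n$.

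**The gap.** Let $4^{j-1}\le n<4^j$, with $n$ large enough that $j\ge J$ and $t_j\le\delta$. On $[-\delta,t_j]$, we have $\Gamma_P'\ge-2^{-j}>-n^{-1/2}$. On $\mathcal E_n$, the function $\Gamma_{P_n}$ is thus strictly increasing on this interval. Every empirically optimal midpoint then satisfies $|\hat t|\ge t_j$. By (D.2), its gap is at least
$$g_n:=\omega(t_j)\ge2^{-j-1}\rho_j.$$
By (D.1) and monotonicity, $g_n/a_n\to\infty$.

Finally, consider $P^{[k]}$, with $E$ the line spanned by $u$. With probability tending to one, every component has frequency at least $w/2$. Given the component labels, the first component then supplies $m\in[wn/2,n]$ independent samples from $P$. Lemma C.2 gives, for all large $n$,
$$e_n(P^{[k]})\ge\frac{pw\sigma^2}{4}\min_{wn/2\le m\le n}g_m.$$
Since $g_m/a_n\ge g_m/a_m$, we conclude that $e_n(P^{[k]})/a_n\to\infty$. ∎

## E Proofs of Section 4

### E.1 Flat distributions

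Let $P_0$ be a distribution on the ball of radius $3$ in a Euclidean space $E$. We call it *$\gamma$-flat* if there are constants $C\ge1$ and $0<\kappa\le1/(50C)$ with the following property. For each $m\in(0,\kappa]$, there is a family $\mathcal R_m$ of pairs $(R,g)$, with $R\subseteq E^2$ measurable and $P_0g=0$, such that:

- **(F1)** The family has at most $C/m$ members, and its sets $R$ cover $E^2$.
- **(F2)** Each $g$ satisfies $\|g\|_{L_2(P_0)}\le Cm^{-\gamma}$ and $\|g\|_\infty\le Cm^{-C}$.
- **(F3)** Suppose that $(R_j,g_j)\in\mathcal R_{m_j}$ and $h_j\ge0$, with $\sum_jm_j\le\kappa$ and $\sum_jh_jm_j^{-C}\le\kappa$. Then $P:=(1+\sum_jh_jg_j)P_0$ satisfies $\Delta_P(c)\ge\kappa h_j$ for every $j$ and every $c\in R_j$.

The series in (F3) converges uniformly, and $dP/dP_0\in[0.98,1.02]$. In the next two proofs, $C$ is fixed first and $\kappa$ is then taken sufficiently small.

**Lemma E.1 (The line).** *The distribution $P_0:=P_{V_0}$ is $3/2$-flat.*

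*Proof.* Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Cover $[-0.6,0.6]$ with $O(1/m)$ intervals $[y-m,y+m]$ centered in it. For each interval, let $R$ consist of the codebooks whose midpoint lies in it, and put
$$U(t):=\phi\big((t-y)/m\big),\qquad g:=-U''/A_{P_0}''\ \text{ on }(-1,1),$$
with $g:=0$ elsewhere. Add one more pair, with $g=U=0$, for the codebooks whose midpoint is outside $[-0.6,0.6]$.

We have $P_0g=-\frac12\int U''=0$. Since $A_{P_0}''\ge1/4$, we also have $\|g\|_{L_2(P_0)}=O(m^{-3/2})$ and $\|g\|_\infty=O(m^{-2})$. This proves (F1) and (F2).

For (F3), let $W:=\sum_jh_jU_j$, which takes values in $[0,1]$. Integration by parts gives $\int xU''(x)\,dx=0$ and $\int|x-t|U''(x)\,dx=2U(t)$. Thus $P$ has mean zero and $A_P=A_{P_0}-W$. As $A_{P_0}\ge1$,
$$\Gamma_P=\Gamma_{P_0}-2A_{P_0}W+W^2\le\Gamma_{P_0}-W.$$
The supports of the $U_j$ have total length at most $4\kappa<1$. Hence $W$ vanishes somewhere in $[-1/2,1/2]$, and $\max\Gamma_P=\bar V$.

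By (C.1), the gap on $R_j$ is at least $h_j$ when $R_j$ comes from an interval. For the additional pair, it is at least $\bar V-V_0(0.6)\ge\kappa h_j$. ∎

**Lemma E.2 (The sphere).** *For $d\ge3$, the uniform distribution $P_0$ on the unit sphere of $\mathbb R^d$ is $\frac3{2(d-1)}$-flat.*

*Proof.* Constants in this proof may depend on $d$.

*Step 1: reduction to directions.* Let $P$ have an even density in $[0.98,1.02]$ with respect to $P_0$. For a unit vector $\theta$, put
$$Y:=\langle\theta,X\rangle,\qquad A(t):=\mathbb E_P|Y-t|,\qquad M=M_P(\theta):=A(0).$$
We claim that
$$A(t)^2-t^2\le M^2\qquad\text{for all }t.\tag{E.1}$$

Under $P_0$, the density of $Y$ is $f_0(1-y^2)^{(d-3)/2}$, where $f_0^2\le(d-1)/(2\pi)$ by log-convexity of the gamma function. Its first absolute moment is $M_0=2f_0/(d-1)$, so $M_0f_0\le1/\pi$. Decomposing a standard Gaussian vector into its length and direction gives $M_0^2\ge2/(\pi d)$.

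Under $P$, the density of $Y$ is therefore at most $1.02f_0\le1/(3M)$. Also, $\mathbb EY^2\le1.02/d\le1.7M^2$.

By symmetry, $A'(0)=0$. Since $A''$ is twice the density, $A(t)\le M+t^2/(3M)$. This proves (E.1) for $t^2\le3M^2$. For $t^2\ge3M^2$, symmetry gives
$$A(t)=\mathbb E\max\{|Y|,|t|\}\le|t|+\frac{\mathbb EY^2}{4|t|}.$$
Thus $A(t)^2-t^2\le(0.85+1.7^2/48)M^2<M^2$, proving the claim.

Write a codebook as $c=(z-s\theta,z+s\theta)$ with $s\ge0$, using a fixed $\theta$ if $s=0$. Set $t:=\langle z,\theta\rangle$. The coordinates orthogonal to $\theta$ have mean zero, so they contribute at least $1-\mathbb EY^2$ to the distortion. By the calculation in Appendix C.1 and (E.1),
$$D_P(c)\ge1-\big(A(t)^2-t^2\big)\ge1-M_P(\theta)^2.$$
Equality holds for the codebook $\pm M_P(\theta)\theta$. It follows that
$$\Delta_P(c)\ge0.98M_0\big(\max M_P-M_P(\theta)\big).\tag{E.2}$$

*Step 2: local perturbations.* Consider the cosine transform
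$$(\mathcal Cg)(\theta):=\int|\langle\theta,x\rangle|\,g(x)\,dP_0(x).$$
It multiplies spherical harmonics of even degree $l$ by a nonzero number whose absolute value has order $(1+l)^{-(d+2)/2}$ [14, Section 3.4]. Therefore, for smooth even $U$ and the Sobolev norms on the sphere,
$$\|\mathcal C^{-1}U\|_{H^s}=O\big(\|U\|_{H^{s+(d+2)/2}}\big).$$

Let $r:=m^{1/(d-1)}$, and cover the sphere with $O(1/m)$ balls of radius $r$ centered on it. For the ball centered at $y$, let $R$ consist of the codebooks whose direction lies in that ball. With $\phi$ as in Lemma E.1, put
$$U(\theta):=\phi\big(\|\theta-y\|^2/r^2\big)+\phi\big(\|\theta+y\|^2/r^2\big).$$
This function is even, nonnegative, and at least one on the ball. Its support has measure $O(m)$, and its derivatives of order $i$ are $O(r^{-i})$. Hence $\|U\|_{H^s}=O(r^{(d-1)/2-s})$ for integers $s\ge0$, and for all $s\ge0$ by interpolation.

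The function $\tilde g:=\mathcal C^{-1}U$ thus satisfies $\|\tilde g\|_{H^s}=O(r^{-3/2-s})$. Let $g:=P_0\tilde g-\tilde g$, which is even and has mean zero. Taking $s=0$ gives the $L_2$ bound in (F2). Sobolev embedding with $s=d$ gives the uniform bound.

In (F3), the function $M_P$ equals a constant minus $\sum_jh_jU_j$. For small $\kappa$, some direction lies outside all the supports, so this constant is $\max M_P$. Now (E.2) proves (F3). ∎

### E.2 Proof of Theorem 4.1

By Lemmas E.1 and E.2, some finite-dimensional subspace $E\subseteq\mathcal H$ carries a $\gamma$-flat distribution $P_0$ with $1+\gamma<\beta$.

From $n$ samples of any $P$, we can simulate $n$ samples of $P^{[k]}$. Applying the given rule and then the map of Lemma C.2 defines a randomized rule $\hat c_n'$ with values in $E^2$.

Choose $\alpha,p>1$ with $\alpha(\gamma+p)<\beta$. For $j\ge J$, set
$$m_j:=j^{-\alpha},\qquad h_j:=m_j^\gamma N_j^{-1/2}.$$
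Since $N_j\ge2^{j-1}$, the summability conditions in (F3) hold for large $J$.

We choose $(R_j,g_j)$ recursively. For a distribution $Q$, let $\mathbb P_{Q,j}$ describe the following experiment: draw $N_j$ samples from $Q$, independently draw $n\sim\pi_j$, and run $\hat c_n'$ on the first $n$ samples. Given the earlier choices, put
$$Q_j:=\Big(1+\sum_{J\le i<j}h_ig_i\Big)P_0.$$
By (F1), we can choose $(R_j,g_j)\in\mathcal R_{m_j}$ with
$$\mathbb P_{Q_j,j}(\hat c_n'\in R_j)\ge m_j/C.$$

Let $P:=(1+\sum_{j\ge J}h_jg_j)P_0$. By (F2),
$$\Big\|\frac{dP}{dP_0}-\frac{dQ_j}{dP_0}\Big\|_{L_2(P_0)}\le C\sum_{i\ge j}N_i^{-1/2}\le4CN_j^{-1/2}.$$
The ratio $L_j:=dQ_j/dP$ lies in $[1/2,2]$. It satisfies $PL_j=1$ and $P(L_j-1)^2=O(1/N_j)$.

Let $q$ be the conjugate exponent of $p$. Taylor's theorem gives $PL_j^q\le1+O(1/N_j)$. The likelihood ratio of $N_j$ samples therefore has $q$-th moment at most a constant $K$, independent of $j$. Hölder's inequality yields
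$$m_j/C\le K^{1/q}\,\mathbb P_{P,j}(\hat c_n'\in R_j)^{1/p}.$$
Combining this with (F3) and Lemma C.2, we obtain a constant $c_0>0$ such that
$$\sum_n\pi_j(n)e_n(P^{[k]})\ge c_0h_jm_j^p=c_0\,j^{-\alpha(\gamma+p)}N_j^{-1/2}.$$
For large $j$, this is at least $j^{-\beta}N_j^{-1/2}$. ∎

### E.3 Proof of Corollary 4.1

For ERM, $\sum_n\bar e_n/\sqrt n$ converges by Corollary 3.1 or Theorem 5.1.

(a) We have $\frac12\sqrt N\,\bar e_N\le\sum_{N/2\le n\le N}\bar e_n/\sqrt n\to0$. For the lower bound, choose $N_{j+1}\ge2N_j$ with $a_{N_j}\sqrt{N_j}\le j^{-3}$. Apply Theorem 4.1 with $\beta=3$ and $\pi_j$ concentrated at $N_j$.

(b) Let $W_N:=\sum_{n\le N}w_n$. If $W_N\le K\sqrt N$, then $W_N\le K\sum_{n\le N}n^{-1/2}$. Since $\bar e_n$ is nonincreasing, summation by parts gives $\sum_nw_n\bar e_n\le K\sum_n\bar e_n/\sqrt n<\infty$ for ERM.

Otherwise, choose $N_{j+1}\ge2N_j$ with $W_{N_j}\ge j^4\sqrt{N_j}$, and let $\pi_j(n):=w_n/W_{N_j}$. For any rule, Theorem 4.1 with $\beta=3$ gives a source with $\sum_{n\le N_j}w_ne_n\ge j$ for all large $j$.

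(c) Choose $\beta'\in(\beta_d,\beta)$. Apply Theorem 4.1 with exponent $\beta'$, $N_j=2^j$, and $\pi_j$ uniform on $[N_j]$. Taking $j=\lfloor\log_2N\rfloor$ gives, for large $N$,
$$\sum_{n\le N}e_n\ge2^{j/2}j^{-\beta'}\ge\frac{\sqrt N}{(\log N)^\beta}.$$
For ERM, exchanging the order of summation gives
$$\sum_NN^{-3/2}\sum_{n\le N}e_n\lesssim\sum_n\frac{e_n}{\sqrt n}<\infty.$$
This excludes $\beta\le1$, since $\sum_{N\ge2}1/(N\log N)$ diverges. ∎

## F Proof of Theorem 5.1

Constants in $O(\cdot)$ may now depend on $P$ and $k$. Define $\Phi_n$ and $\Phi$ for the losses $\ell_c$, $c\in B^k$. Suprema are taken over a countable dense set of codebooks that contains all the nets used below. We begin with a standard estimate, following [6, 23].

**Lemma F.1 (Local widths).** *Fix $c^\circ\in B^k$ and $\rho>0$. For both $Z=G_n$ and $Z=G$,*
$$\mathbb E\sup\Big\{|Z(\ell_c-\ell_{c^\circ})|:\ c\in B^k,\ \max_j\|c_j-c_j^\circ\|\le\rho\Big\}\lesssim k\rho.$$

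*Proof.* Put $q_a(x):=\|a\|^2-2\langle a,x\rangle$. Pointwise, $(\ell_c-\ell_{c'})^2\le\sum_j(q_{c_j}-q_{c_j'})^2$.

For a source $Q$, let $W,W_1,\dots,W_k$ be independent isonormal Gaussian processes on $L_2(Q)$. The Sudakov–Fernique inequality gives
$$\mathbb E\sup_cW(\ell_c-\ell_{c^\circ})\le\sum_j\mathbb E\sup_{c_j}W_j(q_{c_j}-q_{c_j^\circ})\le4k\rho,$$
since the constant and linear parts of each $q_{c_j}-q_{c_j^\circ}$ contribute at most $2\rho$ apiece. Absolute values cost a factor of two.

For $G$, take $Q=P$ and note that its increments have smaller variance than those of $W$. For $G_n$, symmetrize, replace the random signs by Gaussian multipliers, and take $Q=P_n$ conditionally on the sample. ∎

In particular, $\Phi(0)<\infty$.

If $P$ has at most $k$ support points, ERM has zero gap once all of them have been observed, so $e_n$ decays exponentially. Assume that there are more than $k$. We will prove that
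$$\sup_{\lambda\ge\sqrt n/2}|\Phi_n(\lambda)-\Phi(\lambda)|=O(n^{-1/20}).\tag{F.1}$$
Together with (B.1), this gives (B.2) with summable errors for all large $j$. The theorem then follows from (B.3).

**Step 1: nearly optimal codebooks have no small cells.** Choose $k$ support points $x_i$ at mutual distances greater than $6s$, for some $s>0$. Any $k-1$ centers leave some $x_i$ farther than $3s$ from all of them. Adding $x_i$ as a center lowers the loss by at least $3s^2$ on the ball of radius $s$ around it. Each of these $k$ balls has positive mass. Hence the optimal distortions with $k-1$ and $k$ centers differ by at least $2\delta$, for some $\delta>0$.

For $c\in B^k$, deleting a center whose Voronoi cell has mass $w_j$ raises the distortion by at most $4w_j$. Thus $\Delta_P(c)\le\delta$ implies that $w_j\ge\delta/4$ for all $j$.

**Step 2: their centers are close to a fixed subspace.** Let $r:=\lceil n^{1/8}\rceil$, and take $n$ large enough that $1/r\le\delta$. Let $\Pi$ project onto the span of $r$ leading eigenvectors of $\mathbb E[X\otimes X]$, and write $a^\perp:=a-\Pi a$. This operator has trace at most one, so
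$$\mathbb E\langle a^\perp,X\rangle^2\le\|a^\perp\|^2/r.\tag{F.2}$$

Let $\mathcal K_n:=\{c\in B^k:\Delta_P(c)\le1/r\}$. For $c\in\mathcal K_n$, let $\bar c_j$ be the conditional mean of $X$ in cell $j$. Moving the centers to these means shows that
$$\sum_jw_j\|c_j-\bar c_j\|^2\le\Delta_P(c)\le1/r.$$
Cauchy–Schwarz and (F.2) give $\|\bar c_j^\perp\|\le(rw_j)^{-1/2}$. By Step 1, $\|c_j^\perp\|=O(r^{-1/2})$ uniformly on $\mathcal K_n$.

**Step 3: restriction to $\mathcal K_n$.** Let $Z$ be $G_n$ or $G$, and put $S:=\sup_c|Z\ell_c|$. Lemma F.1 gives $\mathbb ES=O(1)$. The Efron–Stein and Gaussian Poincaré inequalities, respectively, give $\operatorname{Var}S=O(1)$.

The supremum of $Z\ell_c-\lambda\Delta_P(c)$ is at least $-S$ on $\mathcal K_n$, and at most $S-\lambda/r$ outside it. For $\lambda\ge\sqrt n/2$, restricting to $\mathcal K_n$ therefore changes its expectation by at most
$$\mathbb E(2S-\lambda/r)_+\le\frac r\lambda\,\mathbb ES^2=O(n^{-3/8}).$$

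**Step 4: discretization.** Take a $1/r$-net $\mathcal N$ of $(B\cap\Pi\mathcal H)^k$ for the metric $\max_j\|c_j-c_j'\|$, with $\log|\mathcal N|\le kr\log(3r)$. Assign each $c\in\mathcal K_n$ to a point $c^\circ\in\mathcal N$ within $1/r$ of its projection. By Step 2,
$$\|x-c_j\|^2-\|x-c_j^\circ\|^2=O(1/r)-2\langle c_j^\perp,x\rangle\qquad(x\in B).$$
Thus $\max_j\|c_j-c_j^\circ\|=O(r^{-1/2})$, and (F.2) gives $\|\ell_c-\ell_{c^\circ}\|_{L_2(P)}=O(1/r)$.

For a fixed $c^\circ$, let $S(c^\circ)$ be the supremum of $|Z(\ell_c-\ell_{c^\circ})|$ over the codebooks assigned to it. Lemma F.1 gives $\mathbb ES(c^\circ)=O(r^{-1/2})$. We now apply Bousquet's inequality to $G_n$ and Gaussian concentration to $G$ [7, Theorems 12.5 and 5.8]. The functions are uniformly bounded and have standard deviation $O(1/r)$, so with probability at least $1-e^{-t}$,
$$S(c^\circ)\le2\,\mathbb ES(c^\circ)+O\big(\sqrt t/r+t/\sqrt n\big).$$
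A union bound and integration over $t$ give
$$\mathbb E\max_{c^\circ}S(c^\circ)=O\Big(\sqrt{\frac{\log(3r)}r}+\frac{r\log(3r)}{\sqrt n}\Big)=O(n^{-1/20}).$$

As in Lemma A.2, the two penalized widths are now within $O(n^{-1/20})$ of expected maxima over $\mathcal N$ with the same offsets. Apply Lemma A.1 to the losses divided by four, with $\tau=n^{1/5}$. The two expected maxima differ by $O(n^{-3/40}\log n+n^{-1/10})$. This proves (F.1) and the theorem. ∎
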